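# Convergence of the Suitable Affine Subspace Method on Flattened and Stretched Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The minimum-norm element of a simplex with $N$ vertices is sought by the affine subspace method (Wolfe's method), with a most violating vertex entering the basis. Suppose that a fixed number of coordinates are all shrunk, or all stretched, by arbitrary factors. The number of iterations is then shown to be polynomial in $N$ and in the condition number of the unscaled simplex. The two operations cannot be combined. Stretching five coordinates and shrinking one can turn a simplex with condition number $O(\sqrt N)$ into one that requires at least $2^{(N-3)/5}$ iterations.

**Keywords:** projection, minimum-norm element, simplex, scaling, singular values.

## 1. INTRODUCTION

Nurminskii [1] studied the affine subspace method (ASM) for finding the point of a simplex nearest to the origin. On simplices, it coincides with Wolfe's method [2]. In the stress tests of [1], one coordinate of a random simplex was made much smaller than the others, and the convergence rate hardly responded. This raises a worst-case question: how much can the method be slowed down by rescaling a few coordinates?

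The known estimates do not answer it. The linear rate of Lacoste-Julien and Jaggi [3] depends on the ratio of the pyramidal width to the diameter. Fujishige, Kitahara, and Végh [4] bounded the number of iterations of the closely related Lawson–Hanson algorithm in terms of a matrix norm and a circuit imbalance measure. Both estimates can deteriorate without limit when one coordinate is rescaled.

Exponential examples were found by De Loera, Haddock, and Rademacher [5] for the rule that inserts the shortest violating vertex, and by Disser and Mosis [6] for the rule that inserts a most violating one. In these examples, the number of affine dependencies among the points grows with the dimension. For conjugate gradients, a few outlying eigenvalues are known to do little harm [7], but that analysis does not apply when vertices can leave the basis.

The goal of this paper is to answer the question for the most violating vertex rule. Shrinking a fixed number of coordinates leaves the iteration count polynomial, uniformly in the scale factors (Theorem 1). So does stretching a fixed number of them, for a different reason (Theorem 2). Doing both can make the count exponential (Theorem 3).

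Three familiar devices are used: bases of maximum volume (see, e.g., [8]), the identification of variables that remain positive forever [4, 9], and the simulation of a binary counter, as in lower bounds for pivot rules [10].

## 2. BASIC CONCEPTS AND NOTATION

Let $X=\operatorname{co}\{x^1,\dots,x^N\}$, $N\ge2$, be a simplex in a Euclidean space with scalar product $xy$. We minimize $f(z)=\|z\|^2/2$ over $X$ and denote the solution by $z^*$. Put $s_i(z)=z(x^i-z)$. A point $z\in X$ is optimal if and only if $s_i(z)\ge0$ for all $i$.

**Definition 1.** An index set $I$ is a *suitable basis* if the projection $z$ of the origin onto $\operatorname{aff}\{x^i,\ i\in I\}$ is a convex combination of these vertices with positive coefficients.

In this case, $s_i(z)=0$ for $i\in I$.

Let $\mathbb L=\{d\in\mathbb R^N:\sum d_i=0\}$. Denote by $\sigma_1\ge\dots\ge\sigma_{N-1}>0$ the singular values of the operator $Ad=\sum d_ix^i$ on $\mathbb L$. They do not depend on the position of the origin.

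**Definition 2.** For integers $p,q\ge0$ with $p+q\le N-2$, put
$$\kappa_{p,q}(X)=\sigma_{p+1}/\sigma_{N-1-q}.$$
The number $\kappa_{0,0}(X)$ is the *condition number* of $X$. It equals 1 for a regular simplex.

Suppose that $X$ is obtained from a simplex $X_0$ by multiplying $p$ coordinates by factors in $[1,\infty)$, multiplying $q$ others by factors in $(0,1]$, and translating. Then
$$\kappa_{p,q}(X)\le\kappa_{0,0}(X_0).\tag{1}$$
Indeed, $\|Ad\|$ does not increase on a subspace of codimension at most $p$ and does not decrease on a subspace of codimension at most $q$, so the minimax principle applies. Conversely, in coordinates along its principal axes, every $X$ arises in this way from a simplex with condition number $\kappa_{p,q}(X)$.

**Lemma 1.** (a) *Every index set $J$ contains a set $B$, $|B|\le q$, such that each $d\in\mathbb L$ vanishing on $B$ satisfies*
$$|d_i|\le\sqrt N\,\|Ad\|/\sigma_{N-1-q},\qquad i\in J.$$

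(b) *There is a subspace $V\subset\mathbb R^N$ of dimension $p+1$ such that, for all $z,z'$, the distance from $s(z)-s(z')$ to $V$ is at most $\sigma_{p+1}\|z-z'\|$.*

(c) *Every nonempty index set $I$ contains a nonempty set $C$, $|C|\le p+1$, such that, whenever $s(z)-s(z')$ vanishes on $C$,*
$$|s_i(z)-s_i(z')|\le\sqrt N\,\sigma_{p+1}\|z-z'\|,\qquad i\in I.$$

**Proof.** Let the columns of $P$ be the last $q$ right singular vectors of $A$. Then $d=Pt+h$, where $\|h\|\le\|Ad\|/\sigma_{N-1-q}$. Among the rows $P_i$, $i\in J$, choose a basis of their span of maximum volume, and let $B$ be its index set. By Cramer's rule, $P_i=\sum_{b\in B}c_bP_b$ with $|c_b|\le1$. If $d$ vanishes on $B$, then $d_i=h_i-\sum c_bh_b$, which proves (a).

Let $V$ be spanned by $(1,\dots,1)$ and the first $p$ right singular vectors. The projection of $s(z)-s(z')$ onto $\mathbb L$ is $A^*(z-z')$, which gives (b). To obtain (c), repeat the proof of (a) with a matrix whose columns span $V$. ∎

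## 3. THE AFFINE SUBSPACE METHOD

**Initialization.** Choose a suitable basis $I_0$ and set $k=0$.

**Step 1.** Let $z^k=\sum\lambda_i^kx^i$ be the projection corresponding to $I_k$. Put
$$f_k=f(z^k),\qquad s^k=s(z^k),\qquad v_k=-\min_i s_i^k.$$
If $v_k=0$, stop.

**Step 2.** Choose $i_k$ with $s^k_{i_k}=-v_k$, breaking ties arbitrarily. Set $J=I_k\cup\{i_k\}$ and $w=z^k$.

**Step 3.** Let $y$ be the projection of the origin onto $\operatorname{aff}\{x^i,\ i\in J\}$. Move $w$ along $[w,y]$ as far as possible within $X$. Remove from $J$ the indices whose barycentric coordinates are zero. If $w\ne y$, repeat this step.

**Step 4.** Set $I_{k+1}=J$, increase $k$ by one, and return to Step 1.

In [1], any violating vertex may enter at Step 2. All results below concern the choice specified here. It is known [1, 2] that the first move of each iteration strictly decreases $f$ and that the method is finite. Since $z^k$ minimizes $f$ on the affine hull of its basis, the entering vertex cannot leave during the same iteration.

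Expanding the square gives, for $z=\sum\lambda_ix^i\in X$,
$$f_k-f(z)=-\sum_{i\notin I_k}s_i^k\lambda_i-\tfrac12\|z-z^k\|^2.\tag{2}$$

A move from $w$ to $w'$ at Step 3 satisfies
$$\|w\|^2-\|w'\|^2=\|w-y\|^2-\|w'-y\|^2\ge\|w-w'\|^2$$
(cf. [4, Section 4.1]). An iteration has at most $N$ moves, so the Cauchy–Schwarz inequality yields
$$\|z^k-z^l\|^2\le2N(l-k)(f_k-f_l),\qquad k<l.\tag{3}$$

## 4. CONVERGENCE UNDER FLATTENING AND UNDER STRETCHING

The constants in the two theorems below are absolute, and the initial suitable basis is arbitrary.

**Theorem 1.** *Let $0\le q\le N-2$ and $\kappa=\kappa_{0,q}(X)$. Then ASM finds $z^*$ in $O(N^{q+5}\kappa^2\ln(N\kappa))$ iterations.*

**Proof.** We show that almost every iteration makes linear progress toward the optimum of some face of codimension at most $q$.

Normalize $\sigma_1=1$, so that $\operatorname{diam}X\le\sqrt2$. At most $N$ iterations end in a singleton, and we disregard them. For any other iteration, there is an $i\in I_k\cap I_{k+1}$, and $v_k=(z^{k+1}-z^k)(x^{i_k}-x^i)$. Using (3), we obtain
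$$v_k\le2,\qquad v_k^2\le4N(f_k-f_{k+1}).\tag{4}$$

Apply Lemma 1(a) to the complement of $I_k$, obtaining a set $B$. Let $z^B=\sum\lambda_i^Bx^i$ minimize $f$ on the face $\operatorname{co}\{x^i,\ i\notin B\}$, which contains $z^k$. Put
$$g=f_k-f(z^B),\qquad D=\|z^k-z^B\|,\qquad \mu=\max_{i\notin I_k}\lambda_i^B.$$
The optimality of $z^B$ gives $D^2\le2g$. Lemma 1(a), applied to $\lambda^B-\lambda^k$, gives $\mu\le\sqrt N\kappa D$. By (2) and (4),
$$g\le N^{3/2}\kappa v_kD-D^2/2\le N^3\kappa^2v_k^2/2\le2N^4\kappa^2(f_k-f_{k+1}).\tag{5}$$

We also have
$$\mu^2/(2N\kappa^2)\le g\le2N^2\mu^2.\tag{6}$$
The left inequality follows from the bounds on $D$ and $\mu$. For the right one, suppose first that $\lambda_j^B>0$ for some $j\in I_k$. Whenever $\lambda_i^B>0$, we then have
$$-s_i^k=(z^k-z^B)(x^j-x^i)\le\sqrt2D,$$
so (2) gives $g\le\sqrt2N\mu D-D^2/2\le N^2\mu^2$. If there is no such $j$, then $\mu\ge1/N$ and $g\le v_k\le2$.

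Classify the iterations by the set $B$ and by an index at which $\mu$ is attained. There are at most $2N^{q+1}$ classes, and $z^B$ and $\mu$ are constant in each. A class with $\mu=0$ has one element, since $z^k=z^B$.

In any other class, (5) shows that $g$ is multiplied by at most $1-1/(2N^4\kappa^2)$ between consecutive elements. By (6), such a class has at most $1+2N^4\kappa^2\ln(4N^3\kappa^2)$ elements. ∎

On a stretched simplex, the constant in (4) depends on the scale factors. We replace (4) by an estimate for a block of iterations.

**Theorem 2.** *Let $0\le p\le N-2$ and $\kappa=\kappa_{p,0}(X)$. Then ASM finds $z^*$ in $O(N^{13p+27}\kappa^6\ln(N\kappa))$ iterations.*

**Proof.** Normalize $\sigma_{p+1}=1$. The barycentric coordinates of any $z,z'\in X$ then satisfy
$$\|\lambda-\lambda'\|\le\kappa\|z-z'\|.\tag{7}$$
Put $r=p+1$ and $T=N^{3r}$. Assign to $I_k$ a set $C_k$ from Lemma 1(c). There are at most $N^r$ such sets.

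Suppose that $k<l$ and $C_k=C_l$, and let $D=\|z^k-z^l\|$. Both $s^k$ and $s^l$ vanish on $C_l$, so $|s_i^k|\le\sqrt ND$ for $i\in I_l$. The set $I_l\setminus I_k$ is nonempty because $f_l<f_k$. If $j$ maximizes $\lambda_j^l$ on this set, then (2) gives
$$f_k-f_l\le N^{3/2}\lambda_j^lD-D^2/2\le N^3(\lambda_j^l)^2/2.\tag{8}$$

*Progress in a block.* Consider iterates $z^{k_0},\dots,z^{k_0+T}$, and put
$$\Delta=f_{k_0}-f_{k_0+T},\qquad v=\min\{v_k:\ k_0\le k<k_0+T\}.$$
We claim that
$$v^2\le8N^{12}T^3\kappa^4\Delta.\tag{9}$$

For $l$ in the block, call $j\in I_l$ *heavy at $l$* if its latest entry occurred at an iteration $\tau$ with $k_0\le\tau<l$ and
$$f_\tau-f_l\le N^3(\lambda_j^l)^2/2.$$
If $k<l$ lie in the block and $C_k=C_l$, then the index $j$ in (8) is heavy at $l$ and does not belong to $I_k$. Thus, the $T+1$ pairs formed by $C_l$ and the set of indices heavy at $l$ are distinct. There are at most $N^{2r}$ sets with fewer than $2r$ elements. Consequently, at some $l$ there are $2r$ heavy indices.

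Denote them by $j_1,\dots,j_{2r}$, in the order of their latest entry times $\tau_1<\dots<\tau_{2r}$. Put $\mu_a=\lambda^l_{j_a}$ and $D_a=\|z^{\tau_a}-z^l\|$. By (3) and (7),
$$D_a\le N^2\sqrt T\,\mu_a,\qquad \mu_a\le\kappa D_a\le\kappa\sqrt{2NT\Delta}.\tag{10}$$
Consider the matrix of order $2r\le N$ with entries
$$Q_{ab}=\frac{\mu_a\,s^{\tau_b}_{j_a}}{\mu_b\,v_{\tau_b}}.$$
Its diagonal entries equal $-1$. For $a<b$, we have $j_a\in I_{\tau_b}$, so $Q_{ab}=0$. Hence $|\det Q|=1$.

By (2), $\sum_i s_i^{\tau_b}\lambda_i^l<0$. The positive terms of this sum are therefore outweighed by the negative ones, and
$$\sum_i|s_i^{\tau_b}|\lambda_i^l\le2v_{\tau_b}\sum_{i\notin I_{\tau_b}}\lambda_i^l\le2v_{\tau_b}\sqrt N\kappa D_b.$$
Together with (10), this bounds the norm of each column of $Q$ by $2N^{5/2}\sqrt T\kappa$. Thus,
$$\|Q\|\le2N^3\sqrt T\kappa.$$

On the other hand, $s^l_{j_a}=0$ for all $a$. By Lemma 1(b), the vector $(s^{\tau_b}_{j_a})_a$ lies within $D_b$ of a fixed subspace of dimension at most $r$. By (10), $Q$ differs from a matrix of rank at most $r$ by a matrix of norm at most
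$$\omega=\sqrt2\,N^3T\kappa\sqrt\Delta/v.$$
The last $r$ singular values of $Q$ are therefore at most $\omega$. It follows that $1\le(\|Q\|\omega)^r$, which gives (9).

*Termination.* Let $g_k=f_k-f(z^*)$. From (2) and (7), we have $g_k\le N\kappa^2v_k^2/2$. Hence (9) implies
$$g_{k_0+T}\le4N^{13}T^3\kappa^6\,(g_{k_0}-g_{k_0+T}).$$
Thus, there is an integer $E=O(N^{13}T^4\kappa^6\ln(N\kappa))$ such that $g_l<g_k/(16N^3\kappa^2)$ whenever $l\ge k+E$.

Every run of $N^rE$ iterations contains such a pair $k,l$ with $C_k=C_l$. By (8), some $j\notin I_k$ satisfies
$$\lambda_j^l\ge\sqrt{g_k/N^3}>4\kappa\sqrt{g_l}.$$
All iterates from $z^l$ onward lie within $\sqrt{2g_l}$ of $z^*$. By (7), their $j$th barycentric coordinates differ from $\lambda_j^l$ by at most $2\kappa\sqrt{2g_l}$. Therefore, $j$ never leaves the basis again.

Each run of $N^rE$ iterations thus contains the final entry of some vertex, and the total number of iterations is at most $(N+1)N^rE$. ∎

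## 5. SIMULTANEOUS FLATTENING AND STRETCHING

**Theorem 3.** *For every $m\ge1$, there is a simplex $X$ with $N=5m+3$ vertices and $\kappa_{5,1}(X)=O(\sqrt N)$ on which ASM, started at the vertex nearest to the origin, performs at least $2^m$ iterations.*

**Proof.** The bases will run through the states of an $m$-digit binary counter. The notation of Section 4 is not used here.

*Construction.* Put
$$\varepsilon=\frac1{100m},\qquad t_i=\varepsilon^{4i},\qquad\theta_i=4t_{i+1},\qquad\rho_i=\varepsilon^{2i+1}.$$
Let $M$ be sufficiently large. Within this proof, $O$, $o$, and $\asymp$ refer to $M\to\infty$ with $m$ fixed.

A point $u\in\mathbb R^{5m+2}$ has coordinates $Y$, $Z$, and $a_i,b_i,c_i,d_i,e_i$ for $1\le i\le m$. Define
$$\alpha_i=\frac{3t_i-Y+Z}M,\qquad\beta_i=\frac{2t_i-Y-Z/\varepsilon^4}M,\qquad\gamma_i=\rho_i\Big(1-\frac Y{t_i}\Big),$$
$$\xi_i=\alpha_i-a_i,\qquad\eta_i=\beta_i-b_i,\qquad\zeta_i=\gamma_i-c_i.$$
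Starting from $K_0=L_0=R_0=\eta_0=0$, put
$$K_i=M^3(\xi_i+K_{i-1}),\quad L_i=M^7(\eta_i+L_{i-1}),\quad R_i=M^{17}(\xi_i+\eta_{i-1}/M+R_{i-1}).\tag{11}$$
All vertices but one will correspond to the following $5m+2$ affine functions of $u$:
$$\begin{aligned}
F&=-M^{20m}Y, & U&=M^{20m}(Y-Z-t_{m+2}),\\
G_i&=K_i-R_{i-1}/M, & H_i&=L_i-R_i/M,\\
B_i&=\zeta_i-L_i/M^3-R_i/M,\quad & W_i&=4L_i-M^3\rho_i(1+Y/\theta_i)-R_i/M-e_i,\\
T_i&=M(1-Y/\theta_i)+i\,t_{m+1}-c_i-d_i.
\end{aligned}$$
The functions $G_i,H_i,B_i,W_i$ form *level $i$*. The $i$th digit of the counter records whether $B_i$ is in the basis.

*Singular values.* Let $S$ be the square matrix whose rows are the gradients of these functions. In this part, all functions are replaced by their linear parts.

On the subspace $Y=Z=K_m=L_m=R_m=0$, reading (11) backward gives
$$\|K\|\le2\|\xi\|,\qquad\|L\|\le2\|\eta\|,\qquad\|R\|\le2(\|\xi\|+\|\eta\|).$$
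Hence $\|Su\|\le C\|u\|$ on a subspace of codimension at most five. Here and below, $C$ denotes an absolute constant.

The bound on $\|R\|$ requires only $R_m=0$. Moreover, (11) always gives
$$\|\xi\|\le2\|K\|\le2\|G\|+2\|R\|/M,\qquad\|\eta\|\le2\|L\|\le2\|H\|+2\|R\|/M.$$
On the hyperplane $R_m=0$, the norms of $R,K,L,\xi,\eta$ are therefore at most $C\|Su\|$. Also, $|Y|,|Z|\le2M^{-20m}\|Su\|$. Recovering $a,b,c,d,e$ successively from $\xi,\eta,B,T,W$, we obtain $\|u\|\le C\|Su\|$ on this hyperplane.

Finally, $Su=0$ gives $Y=Z=0$, then $\xi_1=\eta_1=\xi_2=\dots=\eta_m=0$, and hence $u=0$. Thus, $S$ is invertible, $\sigma_6(S)\le C$, and $\sigma_{N-2}(S)\ge1/C$.

*The simplex.* Let $\hat u$ be the common zero of the $5m+2$ affine functions. Let $u^0$ have $Y=-1$ and all other coordinates zero. The vertices of $X$ are
$$x^0=u^0-\hat u,\qquad x^\ell=x^0-\Lambda\nabla\ell,$$
where $\ell$ runs over these functions and $\Lambda>0$. Deleting one coordinate of a vector in $\mathbb L$ reduces its norm by a factor of at most $\sqrt N$. Hence $\kappa_{5,1}(X)\le C^2\sqrt N$.

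Write a point of $X$ as $z=u-\hat u$, where
$$u=u^0-\sum_\ell[\ell]\nabla\ell.\tag{12}$$
Here, the *weight* $[\ell]$ is $\Lambda$ times the corresponding barycentric coordinate. We have $z(x^\ell-x^0)=-\Lambda\ell(u)$. Call $\ell$ *active* if its vertex belongs to the current set $J$.

As long as $x^0$ remains in the basis, the method started at $x^0$ operates as follows. A function with the largest value enters. Its value decreases continuously to zero, while the other active functions remain zero. An active function leaves when its weight reaches zero.

This process does not depend on $\Lambda$. We choose $\Lambda$ last, so large that it exceeds the sum of the weights throughout the iterations below and that $x^0$ is the nearest vertex.

*Relations for the weights.* Let $u'$ be given by $Y=Z=1$ and $\xi=\eta=c=d=e=0$. All $5m+2$ functions are nonpositive at $u'$, whereas the active ones are nonnegative at the current point $u$. By (12), $(u-u^0)(u'-u)\ge0$, so $\|u-u^0\|\le\|u'-u^0\|=O(1)$.

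In particular, $T_i=M(1-Y/\theta_i)+O(1)=O(M)$, and all functions other than $F$ and $U$ are $O(M^{17m})$.

The terms containing $R$ make the coefficients of $\xi_k$ and $\eta_k$ nonpositive in all functions of levels greater than $k$. Thus, (12) gives
$$a_k\le M^3[G_k],\qquad b_k\le M^7([H_k]+4[W_k])-M^4[B_k].\tag{13}$$
The second relation is an equality if no function of a level greater than $k$ is active. The first is an equality if, in addition, $H_k,B_k,W_k$ are inactive. The remaining coordinates of (12) give
$$c_k=[B_k]+[T_k],\qquad d_k=[T_k],\qquad e_k=[W_k],\qquad Z=M^{20m}[U]+o(1),\tag{14}$$
$$\Phi:=M^{20m}[F]+\sum_i\frac{M[T_i]+M^3\rho_i[W_i]}{\theta_i}=1+Y+Z-\sum_i\frac{\rho_i[B_i]}{t_i}+o(1).$$

After the first iteration, we maintain the bounds $|Y|,|Z|\le\varepsilon$ and $[B_i]\le2\rho_i$. The formulas below show that these bounds are never attained, so they persist by continuity. They imply
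$$\tfrac12\le\Phi\le2,\qquad[T_i]=o(1),\qquad M^3[W_i]\le8\varepsilon^2\rho_i.\tag{15}$$
In particular, if only one of the functions $F,T_i,W_i$ is active, it cannot leave.

Two observations will be used repeatedly.

**(A)** Suppose that an initial segment of the sequence $G_1,H_1,G_2,H_2,\dots$ is active and vanishes. Then the corresponding segment of $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ vanishes. By (13), a function $G_i$ of this segment cannot leave while $\alpha_i>0$. Likewise, $H_i$ cannot leave while $\beta_i>0$ and $W_i$ is inactive.

Call level $i$ *closed* if the segment contains $H_i$. On a closed level, $B_i=\zeta_i=O(1)$, and $W_i<0$ for $Y>-\theta_i$. If $B_i$ is active and $T_i$ is not, then $[B_i]=\gamma_i$.

**(B)** Let $0\le k<m$. Suppose that $\xi_i=0$ for $i\le k$, that $\eta_i=0$ for $i<k$, and that $\eta_k=O(1/M)$. Suppose also that $M\alpha_{k+1}\ge t_{k+1}$ and that no function of a level greater than $k$ is active. Then $G_{k+1}\asymp M^2$, and all other functions of levels greater than $k$ are negative.

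Indeed, $a_i=b_i=0$ for $i>k$. For these $i$, the quantity $R_i/M\asymp M^{17(i-k)-2}$ is positive, while $L_i$ and $K_{i+1}$ are $O(M^{7(i-k)+6})$.

*Closing a level.* At the first iteration, $F$ enters and $Y$ becomes zero. Suppose now that levels $1,\dots,k-1$ are closed and that the active functions are $F$, the functions $G_i,H_i$ of these levels, and some of their $B_i$.

Then $Y=0$, $Z=o(1)$, $U<0$, and all $\alpha_i,\beta_i,\gamma_i$ are positive. In the next three iterations, (13) gives $[W_k]=O(M^{-7})$, so $F$ stays by (15). The earlier levels stay by (A).

1. By (B), $G_k$ enters. Nothing leaves.
2. Now $L_k=M^7\beta_k\asymp M^6$, so $W_k$ enters. Nothing leaves, and at the end $4L_k=M^3\rho_k+[W_k]$.
3. Now $H_k=L_k\asymp M^3$ and $B_k=O(1)$, so $H_k$ enters. The last equation keeps $H_k$ positive while $W_k$ is active. Hence $W_k$ leaves, and level $k$ becomes closed.

Repeating this closes all remaining levels, with their functions $B_i$ inactive.

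*Advancing the counter.* Suppose that the active functions are $F$, all $G_i,H_i$, and the $B_i$ with $i\in\mathcal D$, where $\mathcal D\ne\{1,\dots,m\}$. Let $k$ be the largest index outside $\mathcal D$. We trace the next six iterations.

Throughout them, $|Y|,|Z|\le4\theta_k$. Hence $\alpha_i>0$ for $i\le k$, and $\beta_i,\gamma_i>0$ for $i<k$. By (A), $G_k$ and the active functions of levels less than $k$ stay. In particular, $R_k=0$ and $L_k=M^7\eta_k$.

**Iteration 1.** We have $T_i=M+it_{m+1}$ for $i\notin\mathcal D$, and $T_i=M+it_{m+1}-\rho_i<M$ for $i\in\mathcal D$. All other functions are bounded above by a constant, so $T_k$ enters.

It cannot vanish while $Y=0$, so $F$ leaves. As $T_k$ decreases, $Y$ rises to $\theta_k+o(1)$, monotonically up to $o(1)$. Meanwhile, $Z=o(1)$.

By (A) and the equality cases of (13), the levels $i=m,m-1,\dots,k+1$ are emptied in turn. Namely, $B_i$ (if active) leaves at $Y=t_i$, then $H_i$ leaves at $Y=2t_i+o(1)$, and then $G_i$ leaves at $Y=3t_i+o(1)$. Level $k$ stays closed because $\theta_k<t_k$.

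**Iteration 2.** Now $U\asymp M^{20m}$ is positive and $F<0$, so $U$ enters. By (15), $T_k$ stays, so $Y=\theta_k+o(1)$. The coordinate $Z$ rises to $Y-t_{m+2}$, and $M\beta_k$ falls below $-2t_k$. By (13), $H_k$ leaves when $\beta_k=0$.

From now until $U$ leaves, $M\alpha_{k+1}=3t_{k+1}-t_{m+2}$ if $k<m$. Thus, (B) applies at the start of Iterations 3, 4, and 5. At those moments, all functions outside level $k$ are bounded above by $O(M^2)$.

**Iteration 3.** Here $b_k=0$, so $L_k=M^7\beta_k$ is negative and of order $M^6$. Hence $H_k,W_k<0$, and $B_k\asymp M^3$ enters. Nothing leaves, since $Y$ and $Z$ change by $o(1)$.

From the end of this iteration through Iteration 6, as long as $B_k$ is active, we have $\eta_k=\zeta_k/M^4$ and
$$H_k=M^3\zeta_k,\qquad W_k=M^3\big(4\zeta_k-\rho_k(1+Y/\theta_k)\big)+O(1),\tag{16}$$
$$[B_k]=M^3([H_k]+4[W_k])-b_k/M^4.\tag{17}$$
At present, $[B_k]=o(1)$, and hence $\zeta_k=(1-4\varepsilon^4)\rho_k+o(1)$.

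**Iteration 4.** By (16), $W_k=(2-16\varepsilon^4+o(1))M^3\rho_k>H_k$, so $W_k$ enters.

While $0.9\theta_k\le Y\le4\theta_k$, the function $U$ stays by (14), and $b_k=\beta_k-\zeta_k/M^4<0$. By (15) and (17),
$$0<[B_k]\le32\varepsilon^2\rho_k+o(1).$$
Thus, $B_k$ stays and $0.99\rho_k\le\zeta_k\le\rho_k$. Since $0\le W_k\le2M^3\rho_k$, formula (16) keeps $Y$ strictly inside the indicated interval.

While $T_k$ is active, $Y=\theta_k+o(1)$ and $W_k$ cannot vanish. Therefore, $T_k$ leaves, and nothing else does.

**Iteration 5.** Now $H_k=M^3\zeta_k\asymp M^3$ enters. By (15), $W_k$ stays and $M^3[W_k]\ge\theta_k/(2\rho_k)$. By (17), $B_k$ stays as well, with $[B_k]=\gamma_k-\zeta_k<2\rho_k$.

As $\zeta_k$ decreases to zero, (16) shows that $Y$ falls to $-\theta_k+o(1)$. By (14), $U$ leaves at $Y=t_{m+2}+o(1)$, after which $Z=o(1)$. At the end, level $k$ is closed.

**Iteration 6.** Now $F\asymp M^{20m}$ is positive and $U<0$, so $F$ enters. Since $Y\le0$, we have $[B_k]=\gamma_k\ge\rho_k$. Then $[H_k]>0$ by (15) and (17).

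While $W_k$ is active, $Y=-\theta_k+o(1)$ and $F$ cannot vanish. Hence $W_k$ leaves, and $Y$ returns to zero.

The levels $k+1,\dots,m$ are now closed again as described above. We arrive at a basis of the same form, with $\mathcal D$ replaced by
$$(\mathcal D\cap\{1,\dots,k-1\})\cup\{k\}.$$
This increases $\sum_{i\in\mathcal D}2^{m-i}$ by one. The process starts with $\mathcal D=\varnothing$, so all $2^m$ sets $\mathcal D$ occur. ∎

## 6. APPLICATION TO THE STRESS TESTS

In [1], the first $n-1$ coordinates of a random sample are multiplied by $\sigma$, and the last is multiplied by $\sigma^{-1}$ and shifted by $\delta$. Up to a homothety and a translation, this rescales one coordinate by $\sigma^{-2}$. Let $\kappa$ be the condition number of the unscaled sample.

By (1) and Theorem 1, the method of Section 3 solves this problem in $O(N^6\kappa^2\ln(N\kappa))$ iterations, uniformly in $\sigma\ge1$ and $\delta$. Theorem 2 gives a uniform polynomial bound for $0<\sigma<1$. These are worst-case estimates, and they do not predict the ratio of about 0.95 observed in [1].

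The dependence on $q$ and $p$ in Theorems 1 and 2 cannot be made polynomial. Indeed, $\kappa_{0,N-2}=\kappa_{N-2,0}=1$ for every simplex, including that of Theorem 3. The best exponents, and the cases $1\le p\le4$ with $q\ge1$, are not determined here.
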